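\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcommand{\bbbc}{{\mathbb C}}
\newcommand{\bbbz}{{\mathbb Z}}
\newcommand{\bigO}{{\mathcal O}}
\newcommand{\lev}{\operatorname{lev}}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{rema}[defi]{Remark}
\title{A sharp lower bound for phase-invariant ${\mathcal H}$-matrix solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent
Linear systems with a hierarchical matrix of the simplest type (a HODLR
matrix) can be solved exactly in $\bigO(n\log^2 n)$ operations, although
the matrix is described by only $\bigO(n\log n)$ numbers.

We prove that no \emph{phase-invariant} solver can avoid the second
logarithm. By this we mean a straight-line program that does not break
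down at the identity matrix, given with vanishing low-rank factors, and
whose intermediate results are merely multiplied by phase factors when the
unknowns and the rank-one factors are. For local rank $k$, leaves of size
between $k$ and $\bigO(k)$, and $\ell\to\infty$ levels, the minimal number of
multiplications is $(1+o(1))k^2n\ell^2$, and half of this for Hermitian
positive definite matrices. For ${\mathcal H}$-matrices with the standard
admissibility condition, such solvers need $\Omega(n^{3/2})$ multiplications
on two-dimensional and $\Omega(n^{5/3})$ on three-dimensional grids.
\end{abstract}

\section{Introduction}

The simplest hierarchical matrices \cite{HA99} arise by recursively
splitting a matrix into four blocks and requiring the two off-diagonal
ones to have rank at most $k$. With dimension $n$, $\ell$ levels and leaves
of size $\bigO(k)$, such a matrix can be stored and applied to a vector at a
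cost of $\bigO(kn\ell)$.

The standard direct solvers are more expensive by a factor of $k\ell$.
B\"orm and G\"ordes \cite{BOGO14} combine a block $LU$ factorization with
the Sherman-Morrison-Woodbury formula and obtain, for $k=1$, an exact
solver with about $3n\ell^2$ operations, half of them multiplications.
Related algorithms are given in \cite{AMDA13,AMAMDA16}, and the version
analyzed by Chen and Martinsson \cite[Theorem~3]{CHMA22} takes about
$k^2n\ell^2$ multiplications. B\"orm and G\"ordes observe that their
substitution phase is optimal, since it matches the size of the data, but
this argument says nothing about the setup phase. They also leave open
whether their approach extends to the matrix structures needed for
three-dimensional integral equations.

We address both points for a class of algorithms defined by a symmetry.
The problem does not change in an essential way if each unknown and its
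equation are multiplied by a complex number of modulus one, or if both
factors of a rank-one matrix $ab^*$ are. In the solvers just mentioned,
this merely multiplies each intermediate result by a phase factor.
Moreover, they do not break down if the leaves are identity matrices and
the low-rank factors vanish. We call straight-line programs with these
two properties phase-invariant.

Our main result is that every phase-invariant solver needs at least
$k^2n\ell(\ell-1)$ multiplications if the leaves have size at least $4k$,
even for a single right-hand side. Within this class, the algorithm in
\cite{CHMA22} is therefore optimal including its leading constant, and the
one in \cite{BOGO14} can be improved by a factor of $3/2$ and no more.
For Hermitian positive definite matrices we prove half of the bound and
show that this constant is also attained. If only rational operations are
used, the Hermitian bound even holds for approximate solvers that guarantee
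a fixed relative error below one for all positive definite matrices.
Finally, we show that no exact phase-invariant solver has almost linear
complexity for standard ${\mathcal H}$-matrices on surfaces or in volumes.

Some restriction on the algorithms is necessary, since Strassen's matrix
multiplication \cite{ST69}, which has been applied to rank-structured
matrices in \cite{PEST18}, breaks the bound (cf.\
Remark~\ref{re:limits}). Earlier lower bounds use other restrictions.
Klyuyev and Kokovkin-Shcherbak \cite{KLKO65} admit only row and column
operations, and Hoffman, Martin and Rose \cite{HOMARO73} only Gaussian
elimination in an arbitrary order. Demmel \cite{DE18} treats prescribed
factorizations under a restriction on the data used for each result.
For matrix products, cubic bounds are known for monotone computations
\cite{SC76} and under a strong stability requirement \cite{MI75}.
In our setting no factorization and no matrix product has to be computed,
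and the expensive intermediate results have to be found from the solution
vector alone. Our key lemma can be seen as a substitute for the fact that
elimination triangulates every cycle in the graph of a matrix \cite{RO70}.
That elimination commutes with diagonal scaling is classical \cite{BA63},
and treating divisions by power series goes back to Strassen \cite{ST73}.

\section{Class of solvers and basic idea}

Let $k,n_0,\ell\geq 1$, $n_p:=n_02^p$ and $n:=n_\ell$. The \emph{clusters}
of level $p\in\{0,\ldots,\ell\}$ are the $2^{\ell-p}$ consecutive intervals
of length $n_p$ that partition the index set $\{1,\ldots,n\}$. Those of
level zero are the \emph{leaves}.

\begin{defi}[Matrix formats]
A \emph{term} of level $p\in\{1,\ldots,\ell\}$ is a triple $h=(t,s,\nu)$,
where $t$ and $s$ are the two halves of a cluster of level $p$, in either
order, and $\nu\in\{1,\ldots,k\}$. It carries vectors $a_h,b_h\in\bbbc^n$
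supported in $t$ and $s$, respectively. Let $N$ be block diagonal with one
block for each leaf. The \emph{general format} is
\begin{equation*}
  A = I + N + \sum_h a_hb_h^*.
\end{equation*}
In the \emph{Hermitian format}, we identify $(t,s,\nu)$ with $(s,t,\nu)$,
keep one pair of vectors for both, and let
\begin{equation*}
  A = I + N + N^* + \sum_h (a_hb_h^*+b_ha_h^*).
\end{equation*}
\end{defi}

For $k=1$, the general format is the complex version of the one in
\cite{BOGO14}. We want to solve $Ax=z$. The \emph{inputs} are the entries
of $N$, $a_h$, $b_h$ and $z$. The zero input corresponds to $A=I$, so near
this input all matrices of the Hermitian format are positive definite.

For a term $h=(t,s,\nu)$ we write
\begin{align*}
  w_{ih} &:= \begin{cases}
    (a_h)_i &\text{ if } i\in t,\\
    (b_h)_i &\text{ if } i\in s,
  \end{cases} &
  w_{hi} &:= \overline{w_{ih}}.
\end{align*}
The term contributes $w_{ih}w_{hj}$ to $A_{ij}$ for $(i,j)\in t\times s$,
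and in the Hermitian format also for $(i,j)\in s\times t$.

Indices and terms are both called \emph{nodes}. Let ${\mathcal V}$ be the
set of nodes, and let $e_v$ denote the unit vectors in $\bbbz^{\mathcal V}$.
We assign the \emph{weights}
\begin{align*}
  e_i-e_j &\quad\text{to } N_{ij}, &
  e_i-e_h &\quad\text{to } w_{ih}, &
  e_i &\quad\text{to } z_i.
\end{align*}
The inputs and their conjugates are our \emph{variables}. Conjugation
negates the weight, and the weight of a monomial is the sum of the weights
of its factors. A power series is \emph{homogeneous} if all its monomials
have the same weight; the zero series has every weight.

A convergent power series in the inputs and their conjugates is determined
by its values near zero. In identities between such series we may therefore
treat all variables as independent.

\begin{defi}[Phase-invariant solver]
\label{de:solver}
A \emph{program} is a finite sequence of \emph{quantities}, each of which is
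\begin{itemize}
\item an input or a complex constant,
\item the conjugate of an earlier quantity,
\item the sum, difference or product of two earlier quantities, or
\item $\varphi(f_1,\ldots,f_m)$ for earlier quantities $f_1,\ldots,f_m$ and
  a function $\varphi$ that is holomorphic near their values at the zero
  input.
\end{itemize}
Every quantity is thus a convergent power series in the variables. The
program is \emph{phase-invariant} if all quantities are homogeneous and all
arguments of functions $\varphi$ have weight zero. It is a \emph{solver} if
the components of $A^{-1}z$ are among its quantities.
\end{defi}

Given a number $\theta_v$ of modulus one for each node, we can replace
$N_{ij}$, $w_{ih}$ and $z_i$ by $\theta_i\bar\theta_jN_{ij}$,
$\theta_i\bar\theta_hw_{ih}$ and $\theta_iz_i$. A quantity is homogeneous of
weight $d$ if and only if this always multiplies it by
$\prod_v\theta_v^{d_v}$, which explains the name.

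Reciprocals and square roots are admitted as long as their arguments do not
vanish at the zero input. A homogeneous argument of this kind automatically
has weight zero. Matrices whose $(u,v)$-entries have weight $e_u-e_v$ keep
this property under sums, products and adjoints, and under inverses and
triangular factorizations near the identity. The definition therefore
covers the Sherman-Morrison-Woodbury solvers, Gaussian elimination and
Cholesky factorization with diagonal pivots in any order, and Givens or
Householder transformations whose pivots do not vanish at the zero input.
It also covers real rational algorithms that are defined at the zero input
and homogeneous under the corresponding real scalings, since we can apply
them to $a_h$ and $\overline{b_h}$. A solver only has to be correct near
the zero input.

We call a product \emph{essential} if both factors are non-zero and have
non-zero weights. Its \emph{support} is the set of nodes at which at least
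one of these two weights does not vanish. Our lower bounds count only
essential products, and all other operations are free.

The basic idea is to set most variables to zero, so that only one directed
cycle remains in the matrix. The solution then contains a geometric series
in the product of the entries on this cycle. We show that the program cannot
produce this series without a multiplication that involves three prescribed
parts of the cycle at once.

\begin{defi}[Triangle]
A \emph{triangle} consists of three disjoint sets $V_1,V_2,V_3$ of nodes,
with $V_4:=V_1$, and of the following variables:
\begin{itemize}
\item for $c=1,2,3$, a variable $\xi_c$ of weight $e_u-e_v$ with $u\in V_c$
  and $v\in V_{c+1}$,
\item a set $Y$ of variables, each of weight $e_u-e_v$ with $u$ and $v$ in
  the same set $V_c$,
\item a variable $\zeta=z_i$ with $i\in V_1$.
\end{itemize}
We let $R:=\bbbc[[Y]]$ and denote by $\rho$ the ring homomorphism that sets
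all other variables to zero. A set of nodes \emph{fits} the triangle if it
is contained in $V_1\cup V_2\cup V_3$ and meets each of the three sets.
\end{defi}

Note that $\rho$ may keep a variable and remove its conjugate. This is how
we obtain directed cycles from Hermitian matrices.

\begin{lemm}[Missing product]
\label{le:missing}
Consider a phase-invariant program and a triangle that is not fitted by the
support of any essential product. Then every quantity $f$ satisfies
$\rho(f)\in R[\xi_1,\xi_2,\xi_3,\zeta]$, and $\rho(f)\in R$ if $f$ has
weight zero.
\end{lemm}
\begin{proof}
We first remove the conjugations by computing, along with each quantity, its
conjugate from the conjugate operands. For a function $\varphi$ this uses
the holomorphic function $u\mapsto\overline{\varphi(\bar u)}$. The new
program starts from the variables, is phase-invariant, and its essential
products have the same supports as before.

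The degree in $\zeta$ of a monomial surviving $\rho$ is the sum of the
coordinates of its weight. Hence all monomials of $\rho(f)$ have the same
degree in $\zeta$. We prove by induction that $\rho(f)$ is a polynomial over
$R$ and that
\begin{equation}\label{pure}
  \rho(f)\in R\,\xi_c^m \text{ for some } c\in\{1,2,3\},\ m\geq 0,
  \quad\text{if } \rho(f) \text{ does not involve } \zeta.
\end{equation}
If $0\neq\rho(f)\in R\,\xi_c^m$, the weight of $f$ is supported in
$V_1\cup V_2\cup V_3$, and its coordinates sum to $m$ on $V_c$, to $-m$ on
$V_{c+1}$, and to zero on the third set. So the weight determines $m$, and
also $c$ if $m>0$. In particular, (\ref{pure}) implies $\rho(f)\in R$ for
weight zero.

The claims are obvious for variables and constants.

Let $f=f'\pm f''$. If $\rho(f')$ or $\rho(f'')$ vanishes, there is nothing
to prove. Otherwise $f'$ and $f''$ have the same weight, since $f$ is
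homogeneous. Then either both images are multiples of $\zeta$, or both lie
in the same set $R\,\xi_c^m$.

Let $f=\varphi(f_1,\ldots,f_m)$. The arguments have weight zero, so their
images lie in $R$. Since $\rho$ preserves constant terms, we obtain
$\rho(f)=\varphi(\rho(f_1),\ldots,\rho(f_m))\in R$.

Let $f=f'f''$. Clearly $\rho(f)$ is a polynomial over $R$. If it is non-zero
and does not involve $\zeta$, we have $0\neq\rho(f')\in R\,\xi_c^m$ and
$0\neq\rho(f'')\in R\,\xi_{c'}^{m'}$, and (\ref{pure}) can only fail if
$m,m'>0$ and $c\neq c'$. In that case the product is essential, and its
support lies in $V_1\cup V_2\cup V_3$ and meets $V_c$, $V_{c+1}$, $V_{c'}$
and $V_{c'+1}$. It would fit the triangle, which we have excluded.
\end{proof}

We call a triangle \emph{cyclic} if the non-zero entries of $\rho(A)-I$ form
a single directed cycle through the index $i$ of $\zeta=z_i$ and their
product is $\Pi=y\,\xi_1\xi_2\xi_3$ with a monomial $y$ in the variables
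of $Y$.

\begin{lemm}[Cycles]
\label{le:cycles}
In a phase-invariant program computing $A^{-1}z$ or $\det A$, every cyclic
triangle is fitted by the support of an essential product.
\end{lemm}
\begin{proof}
We have $\rho(\det A)=1\pm\Pi$. Deleting row and column $i$ from $\rho(A)$
leaves a matrix of determinant one, so Cramer's rule gives
$\rho((A^{-1}z)_i)=\zeta/(1\pm\Pi)$. The latter series is not a polynomial
over $R$. The determinant has weight zero, but its image is not in $R$.
In both cases Lemma~\ref{le:missing} yields the claim.
\end{proof}

\section{Lower bound and optimal complexity}

It remains to find many cyclic triangles that cannot share a product. We use
one for each index and each pair of rank-one terms on different levels, and
we close the cycles at random.

\begin{theo}[Lower bound]
\label{th:lower}
Let $L$ be the number of levels $p\in\{1,\ldots,\ell\}$ with
$n_{p-1}\geq 4k$. A phase-invariant program computing $A^{-1}z$ or $\det A$
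contains at least
\begin{equation*}
  k^2nL(L-1)
\end{equation*}
essential products in the general format, and at least
$\frac12k^2nL(L-1)$ in the Hermitian format.
\end{theo}
\begin{proof}
For indices $i\neq j$, let $\lev(i,j)$ be the level of the smallest cluster
containing both, and let $h_\nu(i,j)$ be the term $(t,s,\nu)$ with $i\in t$
and $j\in s$. Its level is $\lev(i,j)$.

A \emph{label} $(i,p,q,\nu,\mu,\sigma)$ consists of an index $i$, two of the
$L$ levels with $p<q$, numbers $\nu,\mu\in\{1,\ldots,k\}$, and a sign
$\sigma$. In the Hermitian format we only allow $\sigma=+$. In both formats
the number of labels is the bound we want to prove.

Given a label, we choose indices $j$ and $r$ with $\lev(i,j)=p$ and
$\lev(i,r)=q$ uniformly and independently. There are $n_{p-1}\geq4k$
choices for $j$ and $n_{q-1}\geq4k$ choices for $r$. Since $p<q$, we can
define
\begin{align*}
  g &:= h_\mu(i,r)=h_\mu(j,r), &
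  g' &:= h_\mu(r,i)=h_\mu(r,j),
\end{align*}
where $g=g'$ in the Hermitian format. For $\sigma=+$ we let $h:=h_\nu(i,j)$
and
\begin{align*}
  (V_1,V_2,V_3) &:= (\{i\},\{h,j\},\{g,r,g'\}), &
  (\xi_1,\xi_2,\xi_3) &:= (w_{ih},w_{jg},w_{g'i}).
\end{align*}
For $\sigma=-$ we let $h:=h_\nu(j,i)$ and
\begin{align*}
  (V_1,V_2,V_3) &:= (\{i\},\{g,r,g'\},\{h,j\}), &
  (\xi_1,\xi_2,\xi_3) &:= (w_{ig},w_{g'j},w_{hi}).
\end{align*}
In both cases we use $Y:=\{w_{jh},w_{hj},w_{gr},w_{rg'}\}$ and $\zeta:=z_i$.
A term only connects indices in different halves of its cluster, so the
non-zero entries of $\rho(A)-I$ are
\begin{align*}
  \rho(A_{ij}) &= w_{ih}w_{hj}, &
  \rho(A_{jr}) &= w_{jg}w_{gr}, &
  \rho(A_{ri}) &= w_{rg'}w_{g'i} &&\text{ for } \sigma=+,\\
  \rho(A_{ir}) &= w_{ig}w_{gr}, &
  \rho(A_{rj}) &= w_{rg'}w_{g'j}, &
  \rho(A_{ji}) &= w_{jh}w_{hi} &&\text{ for } \sigma=-.
\end{align*}
All of these triangles are therefore cyclic.

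Fix a set $S$ of nodes, and let $E(S)$ be the sum, over all labels, of the
probability that $S$ fits the triangle of the label. We claim $E(S)\leq1$.
A fitting set contains $i$ and no indices other than $i$, $j$ and $r$, so
there are three cases.

If $S$ contains one index, this index has to be $i$, and $S$ has to contain
$h$ and at least one of $g$ and $g'$. The term of lower level determines $p$
and $\nu$. In the general format it also determines $\sigma$, since $i$ lies
in either its row or its column cluster. A term of higher level determines
$q$ and $\mu$. At most one label is possible.

If $S$ contains two indices, let $d$ be the level of the smallest cluster
containing both. If $S$ contains a term of level above $d$, the indices have
to be $i$ and $j$, so $p=d$, and this term determines $q$ and $\mu$.
Otherwise the indices have to be $i$ and $r$, because $S$ has to meet
$\{g,r,g'\}$. Then $q=d$, and $S$ has to contain $h$ as its only term of
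level below $d$, which determines $p$ and $\nu$. In either situation there
remain at most two choices for $i$, two for $\sigma$, and $k$ for the
undetermined one of $\nu$ and $\mu$. For each of these at most $4k$ labels,
one random index has to take a prescribed value, and this has probability at
most $1/(4k)$.

If $S$ contains three indices, they determine $p$, $q$, $r$ and $\{i,j\}$.
At most $4k^2$ labels remain, each with probability at most $1/(4k)^2$.

This proves $E(S)\leq1$. Let $S_1,\ldots,S_M$ be the supports of the
essential products. By Lemma~\ref{le:cycles}, the triangle of each label is
fitted by one of them for every choice of $j$ and $r$. The number of labels
is therefore at most $E(S_1)+\ldots+E(S_M)\leq M$.
\end{proof}

We now show that both constants are attained. For this purpose we assume
$k\leq n_0\leq Ck$ with a fixed $C$, on which the implied constants may
depend, and count all multiplications and divisions. The first estimate is
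known \cite[Theorems~3 and~4]{CHMA22}, and we include its proof for
completeness.

\begin{lemm}[General matrices]
\label{le:general}
There is a phase-invariant solver for the general format with a setup cost
of $k^2n\ell^2+\bigO(k^2n\ell)$ and a cost of $2kn\ell+\bigO(kn)$ for each
right-hand side.
\end{lemm}
\begin{proof}
Write a diagonal block of level $p$ as $D+UV^*$, where $D$ consists of the
two diagonal blocks of level $p-1$, and $U$ and $V$ contain the vectors $a_h$
and $b_h$ of its $2k$ terms of level $p$. In the setup phase we prepare both
blocks of $D$, compute $W:=D^{-1}U$ by $k$ solves with each of them, and
factorize $K:=I+V^*W$. To solve a system, we compute $y:=D^{-1}z$ recursively
and return $y-WK^{-1}V^*y$. Leaves are treated by Gaussian elimination. All
pivots equal one at the zero input, and the program is phase-invariant.

Each row of $V$ and $W$ has at most $k$ non-zero entries. The costs $T_p$ of
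solving and $P_p$ of preparing therefore satisfy
\begin{align*}
  T_p &= 2T_{p-1}+2kn_p+\bigO(k^2), &
  P_p &= 2P_{p-1}+2kT_{p-1}+\bigO(k^2n_p)
\end{align*}
with $T_0=\bigO(kn_0)$ and $P_0=\bigO(k^2n_0)$. Summing over the levels
gives $T_p=2kpn_p+\bigO(kn_p)$ and
$P_p=k^2n_pp(p-1)+\bigO(k^2n_p(p+1))$.
\end{proof}

To save a factor of two for Hermitian matrices, we stop the recursion early
and move almost all of the work into one Gram matrix.

\begin{lemm}[Hermitian matrices]
\label{le:hermitian}
For $\ell\geq2$ there is a phase-invariant solver for the Hermitian format
with a cost of at most $\frac12k^2n\ell^2+\bigO(k^2n\ell\log\ell)$.
\end{lemm}
\begin{proof}
Let $p:=\lceil\log_2\ell\rceil$ and write $A=D+UJU^*$. Here $D$ consists of
the diagonal blocks $A_t$ for the clusters $t$ of level $p$, the columns of
$U$ are the vectors $a_h$ and $b_h$ of all terms of level above $p$, and the
permutation $J$ exchanges the two columns of each term. With
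$G:=U^*D^{-1}U$, the solution is given by
\begin{align*}
  (I+JG)y &= JU^*D^{-1}z, &
  x &= D^{-1}(z-Uy).
\end{align*}
In the rows of a cluster $t$ of level $p$, at most $k\ell$ columns of $U$
are non-zero. Let $U_t$ be the corresponding submatrix. By
Lemma~\ref{le:general}, preparing $D$ and computing all $A_t^{-1}U_t$ costs
$\bigO(k^2n\ell p)$. The matrix $G$ is assembled by additions from the
Hermitian matrices
\begin{equation}\label{gram}
  U_t^*(A_t^{-1}U_t),
\end{equation}
whose upper triangles take at most $\frac12nk\ell(k\ell+1)$ multiplications
in total.

The matrix $I+JG$ has one block row and column of size $2k$ for each cluster
of level above $p$, and a block vanishes unless its two clusters are nested.
We eliminate the clusters in the order of increasing level. The remaining
neighbours of a cluster are then its ancestors, which are pairwise nested,
so no new blocks appear and each step costs $\bigO(k^3\ell^2)$. There are
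fewer than $2^{\ell-p}\leq n/(k\ell)$ steps, with a total cost of
$\bigO(k^2n\ell)$. The operations on vectors cost $\bigO(kn\ell)$.

All pivots equal one at the zero input. An entry of $I+JG$ whose row belongs
to the term $h$ and whose column belongs to $h'$ has weight $e_h-e_{h'}$, so
the program is phase-invariant.
\end{proof}

In both algorithms, the determinant of a pivot block of size $2k$ is the
determinant of a diagonal block of $A$ divided by those of its two halves.
With partial pivoting inside the pivot blocks and the leaves, which is
inactive near the zero input, they consequently work for all matrices that
are hierarchically regular in the sense of \cite{BOGO14}. Since $n_0\geq k$
implies $L\geq\ell-2$, we have proved the following result.

\begin{coro}[Optimal complexity]
Let $k\leq n_0\leq Ck$ and $\ell\geq2$. The minimal number of multiplications
and divisions in a phase-invariant solver is
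$k^2n\ell^2+\bigO(k^2n\ell)$ for the general format and
$\frac12k^2n\ell^2+\bigO(k^2n\ell\log\ell)$ for the Hermitian format.
\end{coro}

One might hope to escape the lower bound by giving up exactness. This does
not help if neither the cost nor the accuracy may depend on the condition
number.

\begin{theo}[Approximate solvers]
Let $\epsilon<1$. Consider a phase-invariant program for the Hermitian format
that uses no function $\varphi$ except the reciprocal. Assume that it
computes a vector $\tilde x$ with
\begin{equation*}
  \|\tilde x-A^{-1}z\|_2\leq\epsilon\|A^{-1}z\|_2
\end{equation*}
for all inputs for which $A$ is positive definite and no division by zero
occurs. Then it contains at least $\frac12k^2nL(L-1)$ essential products.
\end{theo}
\begin{proof}
It suffices to show that every triangle in the proof of
Theorem~\ref{th:lower} is fitted by the support of an essential product.
Assume that one is not, and remove the conjugations as in
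Lemma~\ref{le:missing}.

We write each quantity as a fraction of polynomials by the usual rules,
without cancelling. By induction, every denominator is non-zero at the zero
input and is mapped into $R$ by $\rho$. Indeed, sums and products multiply
the denominators, and if we take the reciprocal of $f=F_1/F_2$, then $f$ has
weight zero and $\rho(F_1)=\rho(f)\rho(F_2)\in R$ by
Lemma~\ref{le:missing}. Let $Q$ be the product of all denominators. Then
$0\neq\rho(Q)\in R$, and $\tilde x$ is defined and continuous wherever
$Q\neq0$.

From now on, all inputs except $u:=w_{ih}$, $w_{jh}$, $w_{ig}$, $w_{jg}$,
$w_{rg}$ and $z_i$ are zero. This does not change $\rho(Q)$, so $Q$ is
non-zero on a dense set of the remaining inputs. The matrix $A$ differs from
$I$ only in $\alpha:=A_{ij}=uw_{hj}$, $\beta:=A_{jr}$, $\gamma:=A_{ri}$ and
the three conjugate entries. We find
\begin{align*}
  \Delta &:= \det A
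    = (1-|\beta|^2)(1-|\gamma|^2)-|\alpha-\bar\beta\bar\gamma|^2, &
  (A^{-1}z)_i &= \frac{1-|\beta|^2}{\Delta}z_i.
\end{align*}
Fix the five inputs other than $u$ with $|\beta|,|\gamma|<1$ and
$w_{jh},z_i\neq0$. Then $A$ is positive definite exactly for $u$ in a
non-empty open disc, and $\Delta=0$ on its boundary. Each boundary point is a
limit of positive definite inputs with $Q\neq0$, and along such a sequence
$\|\tilde x\|_2\geq(1-\epsilon)\|A^{-1}z\|_2\to\infty$. Hence $Q$ vanishes
on the boundary circle.

We have $\Delta=\Delta_0+\Delta_1\bar u$ with
$\Delta_1=-w_{jh}(\alpha-\bar\beta\bar\gamma)$ and $\Delta_0$ free of
$\bar u$. Division with remainder gives
$\Delta_1^dQ=\Delta F+H$ with some $d\geq0$ and polynomials $F$ and $H$,
where $H$ is free of $\bar u$. For an open set of values of the other five
inputs, $H$ is a polynomial in $u$ that vanishes on a circle. Thus $H=0$, and
applying $\rho$ yields
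\begin{equation*}
  (-w_{jh}w_{hj}\xi_1)^d\rho(Q)=(1+\Pi)\rho(F).
\end{equation*}
Since $1+\Pi$ is coprime to every monomial, it divides $\rho(Q)$. This is
impossible for a non-zero polynomial that does not involve $\xi_1$.
\end{proof}

A solver that orthonormalizes the low-rank factors breaks down at the zero
input. We can handle this by moving to a different input.

\begin{rema}[Orthonormal factors]
Consider the general format with $n_0\geq8k$ and reserve $4k$ indices in each
leaf. We can give each term $h=(t,s,\nu)$ reserved indices $i_h\in t$ and
$j_h\in s$, all of them distinct: every cluster needs at most $2k$, and each
non-leaf cluster can take them from the last leaf of its first half. Set
$(a_h)_{i_h}=(b_h)_{j_h}=1$ and all other inputs involving a reserved index
to zero. If the remaining inputs vanish, the factors of every block have
orthonormal columns.

Suppose that a solver is defined and correct near this input instead of the
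zero input, that its quantities transform by phase factors as above, and that
all its functions other than reciprocals have arguments of weight zero.
We have $x_{j_h}=0$, so the unreserved unknowns solve an arbitrary system
with leaves of size $n_0-4k$. Choosing $\theta_{i_h}=\theta_{j_h}=\theta_h$
preserves the fixed inputs and shows that we have a phase-invariant solver
for this system. By Theorem~\ref{th:lower}, it needs at least
$\frac12k^2n\ell(\ell-1)$ multiplications.
\end{rema}

\begin{rema}[Limits of the model]
\label{re:limits}
Homogeneity cannot be dropped. In Lemma~\ref{le:hermitian} we have
$n_p\geq k\ell$, so Strassen's algorithm \cite{ST69} computes all products
(\ref{gram}) in $\bigO(n(k\ell)^{1.81})$ operations, and the total cost
becomes $o(k^2n\ell^2)$. It does so by adding quantities of different
weights. Our bounds also do not apply to methods whose sequence of operations
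depends on the data arbitrarily close to the input considered, such as
adaptive truncation or iterations with a stopping criterion.
\end{rema}

\section{More general matrix structures}

Let the indices now be the cells of a uniform grid, identified with
$\{1,\ldots,m\}^d$, so that $n=m^d$. The standard admissibility condition
\cite{GRHA03} permits a low-rank block only if its two clusters have positive
distance. All entries coupling neighbouring cells therefore lie in dense
near-field blocks. We use Definition~\ref{de:solver} as before, with $N$
containing the near-field blocks and with one node for each rank-one term.

\begin{theo}[Surfaces and volumes]
For any cluster tree and any local rank, a phase-invariant solver for
${\mathcal H}$-matrices with the standard admissibility condition contains at
least
\begin{align*}
  \frac{(m-1)m(2m-1)}{6} &\sim \frac{n^{3/2}}{3} \quad\text{if } d=2, &
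  \frac{m^2(m-1)^3}{24} &\sim \frac{n^{5/3}}{24} \quad\text{if } d=3
\end{align*}
essential products. This also holds if it only treats Hermitian matrices.
\end{theo}
\begin{proof}
Take a directed simple cycle in the grid graph and split its vertices into
three consecutive non-empty arcs $V_1,V_2,V_3$. Among the variables $N_{ij}$
on its directed edges, let $\xi_1,\xi_2,\xi_3$ be those that join different
arcs, and let $Y$ contain the others. With $\zeta=z_i$ for any $i\in V_1$ we
obtain a cyclic triangle, in the Hermitian case as well, since $\rho$ removes
$N^*$. By Lemma~\ref{le:cycles}, it is fitted by the support of an essential
product. We only have to choose the cycles.

Let $d=2$. For $1\leq r<s\leq m$ and $r<t\leq m$, take the boundary of the
rectangle $[r,t]\times[r,s]$. One arc is the upper side without $(t,s)$, the
next is the right side without $(t,r)$, and the third is the rest. A fitting
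set determines the rectangle: $t$ is its largest first coordinate, $s$ its
largest second coordinate, and $r$ the smallest of all its coordinates. Hence
there are at least $\sum_{r=1}^{m-1}(m-r)^2$ different supports.

Let $d=3$. For each of the $\binom{m}{2}^3$ non-degenerate boxes
$[r_0,r_1]\times[s_0,s_1]\times[t_0,t_1]$, take the cycle that runs along six
of its edges through the corners
\begin{equation*}
  (r_0,s_0,t_0),\ (r_1,s_0,t_0),\ (r_1,s_1,t_0),\
  (r_1,s_1,t_1),\ (r_0,s_1,t_1),\ (r_0,s_0,t_1).
\end{equation*}
Each side includes its first corner, but not its last, and each arc consists
of two consecutive sides. Every side lies in two faces of the box, and two
sides share such a face only if they are consecutive. If we select one side
from each arc, at most one pair is consecutive. A fitting set $S$ therefore
touches at least five faces, so the box is obtained from the bounding box of
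$S$ by moving at most one face outwards. This leaves at most
$1+3(m-1)\leq3m$ boxes for each $S$, and there are at least
$\binom{m}{2}^3/(3m)$ different supports.
\end{proof}

The case $d=2$ applies to the formats used for boundary integral equations in
three dimensions, since a uniform mesh with $n=6m^2$ cells on the surface of
a cube contains an $m\times m$ grid. The approach of \cite{BOGO14} can
therefore not be extended to these formats in a way that is exact,
phase-invariant and of almost linear complexity.

The proof uses only the entries of the five- and seven-point stencils. For
the five-point stencil, the order $n^{3/2}$ is attained by nested dissection
\cite{GE73}, and the theorem extends the bound of \cite{HOMARO73} from
elimination orders to all phase-invariant solvers. For the seven-point
stencil, nested dissection takes $\bigO(n^2)$ operations, and we have not been
able to close the gap between the exponents $5/3$ and $2$.

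\end{document}
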